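\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\z}{\bm z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\topr}{\stackrel{\mathcal P}{\rightarrow}}
\begin{document}

\title{Sharp Moment Conditions for Maximum Likelihood Estimation in Spatial-Temporal Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\section*{Abstract}\end{center}

Autoregressive linear models for lattice data are usually fitted by Gaussian maximum likelihood, and the existing limit theory for general weight matrices uses at least four moments of the errors. We determine what is actually needed. Suppose there are $n$ sites and $m$ time points, the spatial weights have order $1/h$, and $nm/h\to\infty$. Finite variance gives consistency. When $h\to\infty$, the autoregressive estimates have the usual normal limit if the standardized error $z$ satisfies $E\min(z^4,nmh)=o(h)$, and no weaker condition covers all weight matrices. When $h$ is bounded, the corresponding condition is $Ez^4<\infty$. Beyond the threshold the rate is slower and the limit is stable for Pareto-type tails. We also give a necessary and sufficient condition for each individual design, the exact number of moments needed on cubic lattices, and a modified estimate that is asymptotically normal under finite variance alone.

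\noindent{\it Keywords:} Autoregressive models; heavy tails; increasing domain asymptotics; infill asymptotics; quadratic forms; stable laws

\section{Introduction}

A common model for data on a spatial lattice observed over time is a linear regression whose errors follow a simultaneous autoregression. The Gaussian likelihood is used to fit it whether or not the errors are Gaussian. This paper asks for which error distributions the resulting maximum likelihood estimate (MLE) is consistent and asymptotically normal. The answer depends on the size of the neighborhoods and on the geometry of the lattice.

For Gaussian spatial data, the asymptotic theory goes back to Mardia and Marshall (1984). Lee (2004) allowed non-Gaussian errors and weights of order $1/h$ with $h$ divergent. He assumed $4+\delta$ moments and, for the slowly converging spatial coefficient, $h^{1+\delta}/n\to0$. Zheng and Zhu (2012) related the growth of $h$ to increasing domain, infill and hybrid asymptotics. Our starting point is Zhang and Zheng (2012). They treated a separable spatial-temporal model with Gaussian errors and obtained asymptotic normality when $h^{1+\delta}/(nm)\to0$. Other work covers dynamic panels (Yu et al., 2008), a growing number of parameters (Gupta and Robinson, 2018; Gupta, 2023) and unbalanced networks (Wang et al., 2025). The normal limits in these papers assume four or more moments, and most rest on the central limit theorem of Kelejian and Prucha (2001) or a variant of it. By contrast, finite variance is enough for time series (Hannan, 1973) and for causal stationary lattice models (Yao and Brockwell, 2006), where the score is essentially a quadratic form with zero diagonal. Quadratic forms with a diagonal and infinite fourth moment were studied by Bhansali et al.\ (2007). Stable limits of Gaussian likelihood estimates are known in GARCH models (Hall and Yao, 2003).

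We show that, under finite variance alone, the normalized MLE behaves like a normal vector plus an independent weighted sum of squared errors. This gives Theorem 2, our main result. It replaces Gaussianity in the theorem of Zhang and Zheng (2012) by a moment condition that cannot be weakened, and it replaces $h^{1+\delta}/(nm)\to0$ by the necessary condition $h/(nm)\to0$. It also covers the non-separable models that they left open. Two consequences may be unexpected. Larger neighborhoods require fewer moments: for $h=(nm)^\gamma$, the critical number is $4/(1+\gamma)$. And on a square lattice with a fixed number of time points, two moments suffice.

Section 2 gives the model and Section 3 the estimates. Section 4 states the general results, Section 5 applies them to groups and cubic lattices, and Section 6 concludes. The proofs are in Appendices A--D.

\section{Spatial-Temporal Linear Model}

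Stack the responses at sites $1,\dots,n$ and times $1,\dots,m$, time by time, in a vector $Y$ of length $N=nm$. The model is
\begin{equation}\label{model}
Y=X\beta+\epsilon,\qquad S(\xi)\epsilon=\nu,\qquad S(\xi)=I_N-\sum_{k=1}^d\xi_kD_k,\qquad D_k=F^{l_k}\otimes W_k .
\end{equation}
Here $X$ is $N\times p$, and $F$ is the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere. The number $d$ is fixed. The first $q\ge1$ terms are contemporaneous: $l_k=0$, and $W_k$ is an $n\times n$ spatial weight matrix with zero diagonal. The remaining terms have $l_k\geq1$, and $W_k$ is either a spatial weight matrix or $I_n$. We split $\xi=(\theta',\alpha')'$ accordingly. Model \eqref{model} includes:
\begin{itemize}
\item the purely spatial model, $d=q$;
\item the separable model with one lag, $d=q+1$ and $D_d=F\otimes I_n$, which is the one in the theorems of Zhang and Zheng (2012);
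\item non-separable models with any fixed number of lags.
\end{itemize}
The matrix $S(\xi)$ is block lower triangular, and each diagonal block equals $S_n(\theta)=I_n-\sum_{k\le q}\theta_kW_k$.

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the column sum, row sum, spectral and Frobenius norms. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

\section{Maximum Likelihood Estimation}

Apart from a constant, the Gaussian log-likelihood is
\[
-(N/2)\log\sigma^2+\log|\det S(\xi)|-|S(\xi)(Y-X\beta)|^2/(2\sigma^2).
\]
For given $\xi$ it is maximized by the generalized least squares estimate $\hat\beta(\xi)$ and by $\hat\sigma^2(\xi)=N^{-1}|S(\xi)\{Y-X\hat\beta(\xi)\}|^2$. This leaves the profile log-likelihood
\[
\ell(\xi)=-(N/2)\log\hat\sigma^2(\xi)+\log|\det S(\xi)|.
\]
Let $\hat\xi$ be any global maximizer of $\ell$ over a fixed set $\Xi$, and put $\hat\beta=\hat\beta(\hat\xi)$ and $\hat\sigma^2=\hat\sigma^2(\hat\xi)$. We call these the MLEs under any error distribution.

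\section{Asymptotic Properties}

Limits are taken along a sequence of designs with $N\to\infty$; either $n$ or $m$ may stay fixed. A sequence $h=h_n\geq1$ measures the size of the neighborhoods. It is bounded under increasing domain asymptotics, of order $n$ under infill asymptotics, and in between under hybrid asymptotics. Put $h_k=1$ if $W_k=I_n$, and $h_k=h$ otherwise.

True values carry the subscript $0$, and $S_0=S(\xi_0)$. Define
\[
u_k=(N/h_k)^{1/2}(\xi_k-\xi_{0k}),\qquad G_k=(h_k/N)^{1/2}D_kS_0^{-1},\qquad U=\sum_ku_kG_k=I_N-S(\xi)S_0^{-1}.
\]
Let $\hat u$ and $\hat U$ be the values at $\hat\xi$, so that $\hat u$ is the normalized estimation error. Set
\[
v=\|I_N-U\|_F^2/N,\qquad K(\xi)=(N/2)\log v-\log|\det(I_N-U)| .
\]
Thus $K$ is the Gaussian Kullback--Leibler divergence, minimized over $\beta$ and $\sigma^2$. The Gaussian information for $u$, with $\beta$ and $\sigma^2$ unknown, is the matrix $\I_N$ with entries
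\[
(\I_N)_{jk}=\tr(G_j'G_k)+\tr(G_jG_k)-2N^{-1}\tr G_j\tr G_k .
\]
Our conditions are as follows.
\begin{itemize}
\item[(A.1)] The variables $z_a=\nu_a/\sigma_0$, $a=1,\dots,N$, are independent copies of a fixed variable $z$ with $Ez=0$ and $Ez^2=1$.
\item[(A.2)] Each $W_k$ is bounded in $\|\cdot\|_1$ and $\|\cdot\|_\infty$, its entries are uniformly $O(1/h_k)$, and $N/h\to\infty$.
\item[(A.3)] $\Xi$ is compact with $\xi_0$ in its interior, and $S_n(\theta)^{-1}$ is bounded in $\|\cdot\|_1$ and $\|\cdot\|_\infty$ uniformly on $\Xi$.
\item[(A.4)] $\|G_k\|_F=O(1)$ and $\|G_k\|_2\to0$ for each $k$.
\item[(A.5)] $X$ is nonrandom with rank $p$, and $p$ is fixed.
\item[(A.6)] $K(\xi)\ge c|u|^2$ for all $\xi\in\Xi$ and all large $N$.
\end{itemize}

Call the model \emph{summable} if $S_0^{-1}$ is bounded in $\|\cdot\|_1$ and $\|\cdot\|_\infty$. In that case (A.4) follows from (A.2). Summability follows from (A.3) when $m$ is fixed. Zhang and Zheng (2012) do not list it, but for $m\to\infty$ their use of the Kelejian--Prucha theorem requires it.

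The condition $N/h\to\infty$ cannot be dropped. In a summable Gaussian model, a small change $\varepsilon$ in $\theta_1$ produces a Kullback--Leibler divergence $O(\varepsilon^2N/h)$. If $N/h$ is bounded along a subsequence, Pinsker's inequality shows that no estimate is consistent at both values. This obstruction is known; see Lee (2004) and Barbour and Reinert (2020).

Condition (A.6) is an identification condition. Part (a) below derives it from the one used in the proof of Zhang and Zheng (2012). Part (b) shows that it is often automatic; it reflects the concavity of the reparametrized likelihood exploited by Liu et al.\ (2022).

\begin{Prop}
Under (A.2)--(A.4), each of the following implies (A.6).
\begin{itemize}
\item[(a)] The model is summable and separable with one lag, $\Xi$ is a product of sets for $\theta$ and $\alpha$, $\liminf\lambda_{\min}(\I_N)>0$, and $\liminf(h/N)K(\xi)>0$ for each $\xi\ne\xi_0$.
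\item[(b)] The matrices $I_N,D_1,\dots,D_d$ have disjoint supports, $\|D_k\|_F^2\ge cN/h_k$, one similarity transformation makes $W_1,\dots,W_q$ symmetric, and $S_n(\theta)$ has positive eigenvalues throughout $\Xi$.
\end{itemize}
\end{Prop}

The tails of the errors act through the diagonals of the $G_k$. Define $c_a\in\mathbb R^d$ and related quantities by
\[
c_{ak}=(G_k)_{aa}-N^{-1}\tr G_k,\qquad A_N=\sum_ac_ac_a',\qquad V_N=\I_N-2A_N,\qquad \tau=(Nh)^{1/2}.
\]
The diagonal blocks of $D_kS_0^{-1}$ equal $W_kS_n(\theta_0)^{-1}$ for $k\le q$ and vanish for $k>q$. Hence (A.2) and (A.3) give
\begin{equation}\label{ca}
\sum_ac_a=0,\qquad \max_a|c_a|\le C/\tau,\qquad \tr A_N\le C/h .
\end{equation}
Call the design \emph{heterogeneous} if $\liminf h\tr A_N>0$. This means that the diagonal of some $W_kS_n(\theta_0)^{-1}$ departs from its average by order $1/h$ on a positive fraction of the sites. Section 5 gives such designs for every order of growth of $n$, $m$ and $h=O(n)$.

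\begin{Thm}
Assume (A.2)--(A.6).
\begin{itemize}
\item[(i)] Under (A.1), $\hat\xi\topr\xi_0$ and $\hat\sigma^2\topr\sigma_0^2$. If the model is summable and $\lambda_{\min}(X'S_0'S_0X)\to\infty$, then also $\hat\beta\topr\beta_0$.
\item[(ii)] Suppose the model is summable and, in place of (A.1), the $\nu_a$ are i.i.d.\ and symmetric with no atom at zero. No moments are assumed. If
\begin{equation}\label{maxsum}
\max_a\nu_a^2\Big/\sum_a\nu_a^2\topr0,
\end{equation}
then $\hat\xi\topr\xi_0$. For a heterogeneous design, \eqref{maxsum} is also necessary.
\end{itemize}
\end{Thm}

When $N$ runs through all integers, \eqref{maxsum} is equivalent to slow variation of $E\{\nu_1^2\ind(|\nu_1|\le x)\}$ (O'Brien, 1980), that is, to attraction to the normal law. So on heterogeneous designs the MLE is inconsistent for symmetric stable errors of any index below two.

We now state the main result. ``Asymptotically $N(0,\Sigma_N)$'', for bounded $\Sigma_N$, means that the difference of the characteristic functions tends to zero pointwise. Let $P_0$ be the orthogonal projection onto the columns of $S_0X$.

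\begin{Thm}
Assume (A.1)--(A.6).
\begin{itemize}
\item[(i)] If $Ez^4<\infty$, then $\hat u$ is asymptotically
\[
N\big(0,\ \I_N^{-1}\{\I_N+(Ez^4-3)A_N\}\I_N^{-1}\big).
\]
If $h=O(1)$, the design is heterogeneous and $Ez^4=\infty$, then $\hat u$ is not tight.
\item[(ii)] Let $h\to\infty$. If
\begin{equation}\label{main}
E\min(z^4,\,nmh)=o(h),
\end{equation}
then
\begin{equation}\label{gauss}
\I_N^{1/2}\hat u\tod N(0,I_d).
\end{equation}
For a heterogeneous design, \eqref{gauss} holds if and only if \eqref{main} holds.
\item[(iii)] If $\hat u$ is tight and $\max_a(P_0)_{aa}\to0$, then
\[
\sigma_0^{-1}(X'S_0'S_0X)^{1/2}(\hat\beta-\beta_0)\tod N(0,I_p).
\]
If moreover $Ez^4<\infty$, this vector, $\hat u$ and $N^{1/2}(\hat\sigma^2/\sigma_0^2-1)$ are jointly asymptotically normal. For Gaussian errors their covariance is the inverse Fisher information.
\end{itemize}
\end{Thm}

Theorem 2 has the following consequences.
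\begin{itemize}
\item With Proposition 1(a), it contains the normality theorem of Zhang and Zheng (2012) for summable models, reading their $\hat\alpha^2-\alpha_0^2$ as $\hat\alpha-\alpha_0$. Indeed, their conditions on $X$ give $\max_a(P_0)_{aa}\to0$. When $h\to\infty$, the $(\theta,\alpha)$ entries of $\I_N$ are $O(h^{-1/2})$ by Appendix D, so their positive definiteness condition gives $\liminf\lambda_{\min}(\I_N)>0$ for $m\geq2$.
\item Four moments always suffice, and the exponent $1+\delta$ on $h$ is not needed.
\item If $E|z|^\kappa<\infty$ with $2<\kappa<4$, dominated convergence gives $E\min(z^4,Nh)=o\{(Nh)^{1-\kappa/4}\}$. So \eqref{main} holds as soon as $h\ge cN^{4/\kappa-1}$.
\end{itemize}

For designs that are not heterogeneous, less is needed. The next theorem settles each design separately. Define the $d$-vectors $Z_N$ and $T_N$ by
\[
Z_{Nk}=\sum_{a\ne b}(G_k)_{ab}z_az_b,\qquad T_N=\sum_ac_az_a^2 .
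\]
The covariance matrix of $Z_N$ is $V_N$.

\begin{Thm}
Assume (A.1)--(A.6). Then
\begin{equation}\label{rep}
\I_N\hat u=Z_N+T_N+o_p(1)(1+|T_N|).
\end{equation}
The sequence $\hat u$ is tight if and only if $T_N$ is tight. In that case, for each $t\in\mathbb R^d$,
\begin{equation}\label{conv}
E\exp(\ii t'\I_N\hat u)-\exp(-t'V_Nt/2)\,E\exp(\ii t'T_N)\to0 .
\end{equation}
If $\I_N\to\I$ and $V_N\to V$, then $\hat u$ has a centered normal limit if and only if, for every $\varepsilon>0$ and some matrix $\Omega$,
\begin{equation}\label{gk}
\begin{gathered}
\sum_aP(|c_a|z^2>\varepsilon)\to0,\qquad \sum_ac_aE\{z^2\ind(|c_a|z^2>1)\}\to0,\\
\sum_ac_ac_a'\Var\{z^2\ind(|c_a|z^2\le1)\}\to\Omega .
\end{gathered}
\end{equation}
The limiting covariance is then $\I^{-1}(V+\Omega)\I^{-1}$.
\end{Thm}

\begin{Cor}
Assume (A.1)--(A.6), $\I_N\to\I$, and $P(|z|>x)\sim c_0x^{-\kappa}$ with $c_0>0$ and $2<\kappa<4$. Suppose the empirical distribution of the vectors $\tau c_a$ converges weakly to $\mu$. Let $\Lambda$ be the $\kappa/2$-stable vector with
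\[
\log Ee^{\ii t'\Lambda}=\int\Psi(t'x)\,\mu(dx),\qquad \Psi(s)=\frac{c_0\kappa}2\int_0^\infty\frac{e^{\ii sy}-1-\ii sy}{y^{1+\kappa/2}}\,dy ,
\]
and put $\lambda_N=N^{2/\kappa}/\tau$.
\begin{itemize}
\item[(i)] If $\lambda_N\to\lambda<\infty$, then $\I\hat u\tod\zeta+\lambda\Lambda$, where $\zeta\sim N(0,\I)$ is independent of $\Lambda$.
\item[(ii)] If $\lambda_N\to\infty$, then $N^{1-2/\kappa}(\hat\theta-\theta_0)$ converges in distribution to the first $q$ coordinates of $\I^{-1}\Lambda$. This limit is not constant if the design is heterogeneous.
\end{itemize}
\end{Cor}

On heterogeneous designs the exact rate of $\hat\theta$ is therefore $\min\{(N/h)^{1/2},N^{1-2/\kappa}\}$.

The loss can be avoided by deleting the diagonal from the likelihood equations. Lin and Lee (2010) and Liu and Yang (2015) used this device against heteroskedasticity, with more than four moments. Put $\hat\epsilon=Y-X\hat\beta$, $e(\xi)=S(\xi)\hat\epsilon$, and
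\[
\psi_k(\xi)=(h_k/N)^{1/2}\Big[e(\xi)'D_k\hat\epsilon-\sum_a\{D_kS(\xi)^{-1}\}_{aa}\,e_a(\xi)^2\Big],\qquad k=1,\dots,d.
\]

\begin{Thm}
Assume (A.1)--(A.6), summability, and $\liminf\lambda_{\min}(V_N)>0$. With probability tending to one, $\psi$ has a zero in $\Xi$. If $\tilde\xi$ is a zero nearest to $\hat\xi$, then $V_N^{1/2}u(\tilde\xi)\tod N(0,I_d)$.
\end{Thm}

When $h\to\infty$, we have $V_N-\I_N\to0$ and the condition on $V_N$ is automatic. Then $\tilde\xi$ attains \eqref{gauss} for every error distribution with finite variance.

\section{Examples}

Take the separable model with one lag, $q=1$ and $m\ge2$. Let $\Xi\subset(-1,1)^2$ be compact, let $\xi_0$ be an interior point with $|\theta_0|+|\alpha_0|<1$, and assume (A.1), (A.5) and $N/h\to\infty$. Let $W=W_1$ be the row standardized adjacency matrix of an undirected graph whose degrees $d_i$ all lie between $ch$ and $Ch$.

Since $d_i(W^r)_{ij}=d_j(W^r)_{ji}$, the powers of $W$ have uniformly bounded row and column sums. Neumann series give (A.3) and summability. Also $W$ is similar to a symmetric matrix with spectrum in $[-1,1]$, and $\|W\|_F^2\geq cn/h$. So Proposition 1(b) applies and all our conditions hold. Everything below also applies to $m=1$ with $\alpha$ omitted.

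\medskip\noindent\emph{Groups.} Let $h$ be an integer with $2\le h\le n/6$. Partition half of the sites into complete graphs with sizes in $[h,2h)$, and the other half into complete graphs with sizes in $[3h,6h)$. In a group of size $g$, the diagonal entries of $WS_n(\theta_0)^{-1}$ equal
\[
\frac{\theta_0}{(1-\theta_0)(g-1+\theta_0)} .
\]
For $\theta_0\neq0$, the values in the two halves differ by at least $c/h$, so the design is heterogeneous. Hence the moment conditions in Theorem 2 cannot be weakened in any of the three asymptotic frameworks.

\medskip\noindent\emph{Cubic lattices.} Let the sites be $\{1,\dots,L\}^D$, with $D$ fixed. Join two distinct sites when their Euclidean distance is at most an integer $R$, where $1\le R\le L/5$. Then $n=L^D$ and $h=R^D$. Here the diagonal varies mainly near the boundary, which lowers the number of moments required.

\begin{Thm}
Consider these lattices and let $2\le\kappa<4$. If
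\begin{equation}\label{lat}
nm\,(h/n)^{1/D}=O\{(nmh)^{\kappa/4}\},
\end{equation}
then \eqref{gauss} holds for every error distribution with $E|z|^\kappa<\infty$. If \eqref{lat} fails, there is a distribution with $E|z|^\kappa<\infty$ for which $\hat u$ is not tight, for all $\theta_0$ outside a finite set.
\end{Thm}

Three cases of \eqref{lat} are worth recording.
\begin{itemize}
\item In the plane it reads $m^{4-\kappa}=O\{(nh)^{\kappa-2}\}$. So finite variance suffices exactly when $m$ is bounded.
\item For $D\ge3$ with $m$ and $h$ bounded, it reads $\kappa\ge4-4/D$. Three-dimensional lattices need $8/3$ moments.
\item Under infill asymptotics it reads $m^{4-\kappa}=O(n^{2\kappa-4})$ in every dimension. Three moments suffice exactly when $m=O(n^2)$.
\end{itemize}

\section{Conclusions and Discussion}

With finite variance, the tails of the errors affect the limit of $\hat\xi$ only through $T_N$. This determines when the normal approximation holds under increasing domain, infill and hybrid asymptotics, and what replaces it otherwise.

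Our results have some limits. The errors are identically distributed, the number of parameters is fixed, and there are no fixed effects. Without finite variance we have treated only consistency, and only for symmetric errors. The exceptional set in Theorem 5 may depend on the sequence of lattices, and we have not identified it.

\section*{Appendix A: Proof of Theorem 1}

Write $\Delta=\xi-\xi_0$, $\z=(z_1,\dots,z_N)'$, $Z=Z_N$ and $T=T_N$. Remainder terms are uniform in $\xi$.

By (A.4), $\|U\|_F\le C|u|$ and $|\tr U|\le CN^{1/2}|u|$. Also $|u|\le N^{1/2}|\Delta|$ and $v=1+(\|U\|_F^2-2\tr U)/N$. The diagonal blocks of $I_N-U$ equal $I_n-U_0=S_n(\theta)S_n(\theta_0)^{-1}$, whose inverse is bounded. Hence
\[
c\le v\le C,\qquad |v-1|\le CN^{-1/2}|u|\le C|\Delta| .
\]
We have $\|U_0\|_2\le C|\Delta|$, $m\|U_0\|_F^2\le\|U\|_F^2$ and $\tr U^r=m\tr U_0^r$. For small $|\Delta|$, therefore,
\[
\log\det(I_N-U)=-\tr U-\tfrac12\tr U^2+O(|\Delta||u|^2).
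\]
Expanding $\log v$ to second order gives
\begin{equation}\label{Kloc}
K(\xi)=\tfrac12u'\I_Nu+O(|\Delta||u|^2).
\end{equation}
In particular, (A.4) and (A.6) keep the eigenvalues of $\I_N$ between $c$ and $C$.

\begin{Lem}
Assume (A.1).
\begin{itemize}
\item[(a)] $E(\sum_{a\ne b}B_{ab}z_az_b)^2\le2\|B\|_F^2$ for every matrix $B$.
\item[(b)] If $\sum_a|b_a|=O(1)$ and $\max_a|b_a|\to0$, then $\sum_ab_a(z_a^2-1)=o_p(1)$.
\item[(c)] If $\|B_1\|_F+\|B_2\|_F=O(1)$ and $\|B_1\|_2\to0$, then $\z'B_1'B_2\z=\tr(B_1'B_2)+o_p(1)$.
\end{itemize}
\end{Lem}
\begin{proof}
The expectation in (a) equals $\sum_{a<b}(B_{ab}+B_{ba})^2$. For (b), split $z^2-1$ into a bounded centered part and a part with $L^1$ norm at most $\varepsilon$. The first sum has variance $o(1)$, and the second has $L^1$ norm $O(\varepsilon)$. For (c), $\|B_1'B_2\|_F\to0$ and $\sum_a|(B_1'B_2)_{aa}|\le\|B_1\|_F\|B_2\|_F$, so (a) and (b) apply.
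\end{proof}

\subsection*{Part (i)}

Let $P_\xi$ project onto the columns of $S(\xi)X$. Let $\Pi$ project onto the span of the columns of $X,D_1X,\dots,D_dX$. The rank of $\Pi$ is bounded, and $P_\xi=P_\xi\Pi$ for all $\xi$. From $E\z\z'=I_N$, (A.4), \eqref{ca} and Lemma 1,
\begin{equation}\label{facts}
\begin{gathered}
|\z|^2/N\topr1,\qquad |\Pi\z|=O_p(1),\qquad |\Pi G_k\z|=O_p(\|G_k\|_2),\qquad Z=O_p(1),\\
\z'G_j'G_k\z=\tr(G_j'G_k)+o_p(1),\qquad T=o_p\{(N/h)^{1/2}\}.
\end{gathered}
\end{equation}
Put $Q(\xi)=N\hat\sigma^2(\xi)/\sigma_0^2=|(I_N-U)\z|^2-|P_\xi(I_N-U)\z|^2$. Since $\z'U\z=N^{-1}|\z|^2\tr U+u'(Z+T)$,
\[
|(I_N-U)\z|^2=|\z|^2v-2u'(Z+T)+o_p(1)|u|^2 .
\]
The projections $P_\xi$ and $P_0$ have equal rank, and $(I_N-P_\xi)(I_N-U)P_0=0$. Therefore $\|P_\xi-P_0\|_2=\|(I_N-P_\xi)P_0\|_2\le\|U\|_2$, and
\begin{equation}\label{proj}
|P_\xi(I_N-U)\z-P_0\z|\le\|U\|_2|\Pi\z|+|\Pi U\z|=O_p(1)\sum_k|u_k|\,\|G_k\|_2=o_p(1)|u| .
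\end{equation}
Combining these with the bound on $|v-1|$ gives
\begin{equation}\label{Q}
Q(\xi)=Q(\xi_0)v-2u'(Z+T)+o_p(1)(|u|+|u|^2),\qquad Q(\xi_0)=|\z|^2+O_p(1).
\end{equation}
Because $|u|\le CN^{1/2}$ and $Z+T=o_p(N^{1/2})$, the ratio $Q(\xi)/\{Q(\xi_0)v\}$ tends to one in probability, uniformly on $\Xi$. In particular $\hat\xi$ exists with probability tending to one. Now $\ell(\xi)-\ell(\xi_0)=-K(\xi)-(N/2)\log[Q(\xi)/\{Q(\xi_0)v\}]$. Thus, on all of $\Xi$,
\begin{equation}\label{exp}
\ell(\xi)-\ell(\xi_0)=-K(\xi)+u'(Z+T)/v+o_p(1)\{|u|(1+|T|)+|u|^2\}.
\end{equation}
The left side is nonnegative at $\hat\xi$, so (A.6) yields
\begin{equation}\label{rate}
|\hat u|=O_p(1)(1+|T|)=o_p\{(N/h)^{1/2}\}.
\end{equation}
As $h_k\le h$, this proves $\hat\xi\topr\xi_0$. Then \eqref{Q} gives $\hat\sigma^2\topr\sigma_0^2$.

The vector $w=S_0X(\hat\beta-\beta_0)/\sigma_0$ solves $(I_N-\hat U)w=P_{\hat\xi}(I_N-\hat U)\z$. If the model is summable, or if $\hat u$ is tight, then $\sum_k|\hat u_k|\|G_k\|_2=o_p(1)$. In either case \eqref{proj} gives
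\begin{equation}\label{w}
w=P_0\z+o_p(1)=O_p(1).
\end{equation}
The claim for $\hat\beta$ follows.

\subsection*{Part (ii)}

Multiplying $\nu$ by a nonzero scalar does not change $\hat\xi$. We may therefore take $\sigma_0=1$ and replace $\nu$ by $\z=N^{1/2}\nu/|\nu|$. Symmetry and exchangeability give $E\z\z'=I_N$ and $Ez_1^2z_2^2\le1$, so Lemma 1(a) still holds. Put $\pi_N=E\sum_az_a^4/N^2$. Condition \eqref{maxsum} is equivalent to $\pi_N\to0$. For real $b_a$ with mean $\bar b$, exchangeability and $\sum_az_a^2=N$ give
\begin{equation}\label{exch}
E\Big\{\sum_ab_a(z_a^2-1)\Big\}^2=\frac{N^2}{N-1}\Big(\pi_N-\frac1N\Big)\sum_a(b_a-\bar b)^2 .
\end{equation}
By summability, $H_k=D_kS_0^{-1}$ has bounded row and column sums and entries $O(1/h_k)$. So the diagonal entries of $G_j'G_k$ are $O(1/N)$, as are the vectors $(h/N)^{1/2}c_a$. If $\pi_N\to0$, then \eqref{exch} and Lemma 1(a) give all of \eqref{facts}. The proof of $\hat\xi\topr\xi_0$ used nothing else about $\z$.

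Conversely, let $\hat\xi$ be consistent. Then $w=O_p(1)$, since the derivation of \eqref{w} needs only consistency, summability and $E\z\z'=I_N$. Put $y=\z-w$ and $e=(I_N-\hat U)y$, so that $|e|^2/N\topr1$. With probability tending to one, $\hat\xi$ is interior, and the likelihood equation for $k\le q$ is
\[
y'H_ky-\sum_j(\hat\xi_j-\xi_{0j})\,y'H_j'H_ky=N^{-1}|e|^2\tr\{D_kS(\hat\xi)^{-1}\}.
\]
The right side is $\tr H_k+o_p(N/h)$. Let $B$ be $H_k$ or $H_j'H_k$. Its entries are $O(1/h)$ and $\|B\|_F^2=O(N/h)$, so
\[
y'By=\sum_aB_{aa}z_a^2+O_p\{(N/h)^{1/2}\}=O_p(N/h).
\]
Hence $\sum_a(H_k)_{aa}z_a^2-\tr H_k=o_p(N/h)$, that is, $(h/N)^{1/2}T\topr0$. This vector is bounded by \eqref{ca}, so it tends to zero in $L^2$. By \eqref{exch}, $(\pi_N-1/N)\,h\tr A_N\to0$. Heterogeneity now forces $\pi_N\to0$. \qed

\section*{Appendix B: Proofs of Theorems 2 and 3 and Corollary 1}

Part (a) of the next lemma is of a standard kind. We prove it by the replacement method of Rotar' (1979); see also de Jong (1987) and Bhansali et al.\ (2007). Part (b) separates the two terms of \eqref{rep} when the fourth moment is infinite.

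\begin{Lem}
Assume (A.1). Let $B$ be symmetric with zero diagonal, $\|B\|_F=O(1)$ and $\|B\|_2\to0$. Let $b,\gamma\in\mathbb R^N$ have bounded norms and entries tending uniformly to zero. Put $H=\z'B\z+b'\z$ and $J=\sum_a\gamma_a(z_a^2-1)$.
\begin{itemize}
\item[(a)] If $\gamma=0$ or $Ez^4<\infty$, then $Ee^{\ii(H+J)}-\exp\{-\Var(H+J)/2\}\to0$.
\item[(b)] If $|\gamma|\to0$, then $Ee^{\ii(H+J)}-Ee^{\ii H}Ee^{\ii J}\to0$.
\end{itemize}
\end{Lem}
\begin{proof}
Suppose the pairs $(z_a,x_a)$ are i.i.d.\ and centered, with $Ex_1^2\le C$. The identity $\z'B\z-x'Bx=(\z-x)'B(\z+x)$ shows that
\begin{equation}\label{L2}
E\{H(\z)-H(x)\}^2\le CE(z_1-x_1)^2 .
\end{equation}

(a) By \eqref{L2} and the analogous bound for $J$, we may replace $(z_a,z_a^2-1)$ by bounded centered pairs, with an $L^2$ error that is arbitrarily small uniformly in $N$. Next replace these pairs, one at a time, by Gaussian pairs with the same covariance. The statistic is affine in the $a$th pair, with coefficients independent of that pair. Their third absolute moments are at most $C\iota_a^{3/2}$, where $\iota_a=(B^2)_{aa}+b_a^2+\gamma_a^2$. By Taylor's formula, the characteristic function changes in total by at most $C\sum_a\iota_a^{3/2}$. This tends to zero because $\sum_a\iota_a=O(1)$ and $\max_a\iota_a\to0$.

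After an orthogonal change of variables, the Gaussian statistic is $\sum_r\{\lambda_r(g_r^2-1)+\mu_rg_r\}$. Here the $g_r$ are independent standard normal, $\max_r|\lambda_r|\to0$, and $\sum_r(\lambda_r^2+\mu_r^2)=O(1)$. Its characteristic function at one is
\[
\prod_r\frac{e^{-\ii\lambda_r}}{(1-2\ii\lambda_r)^{1/2}}\exp\Big\{\frac{-\mu_r^2}{2(1-2\ii\lambda_r)}\Big\}=\exp\Big\{-\sum_r(\lambda_r^2+\mu_r^2/2)+o(1)\Big\},
\]
which proves (a).

(b) Fix a large $M$, and let $\mathcal G$ be generated by the variables $z_a\ind(|z_a|>M)$. Put $z_a^*=z_a$ if $|z_a|\le M$. Otherwise let $z_a^*$ be an independent draw from the law of $z$ given $|z|\le M$. The $z_a^*$ are i.i.d.\ and independent of $\mathcal G$, and
\[
E(z_a-z_a^*)^2\le4E\{z^2\ind(|z|>M)\}=:\varepsilon_M .
\]
Let $H^*$ be $H$ evaluated at the variables $z_a^*-Ez_a^*$, and let $J^*=E(J\mid\mathcal G)$. Then $H^*$ and $J^*$ are independent. By \eqref{L2}, $E(H-H^*)^2\le C\varepsilon_M$. Conditioning on $\mathcal G$ gives $E(J-J^*)^2\le M^4|\gamma|^2\to0$. So the difference in (b) has absolute value at most $C\varepsilon_M^{1/2}+o(1)$. Let $M\to\infty$.
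\end{proof}

\begin{Lem}
Under (A.1),
\[
\sum_aE\min(|c_a|^2z^4,1)\le16\tr A_N+\varepsilon_N,
\]
where $\varepsilon_N=O(1)$ if $T$ is tight, and $\varepsilon_N=o(1)$ if $T\topr0$.
\end{Lem}
\begin{proof}
It suffices to treat one coordinate $T_k=\sum_a\gamma_az_a^2$ and then sum over $k$. Let $\eta=z^2-\tilde z^2$, where $\tilde z$ is an independent copy of $z$. Since $E\cos(s\eta)=|Ee^{\ii sz^2}|^2\in[0,1]$,
\[
\sum_aE\{1-\cos(t\gamma_a\eta)\}\le-2\log|Ee^{\ii tT_k}| .
\]
For a suitable fixed $t_0>0$, the right side is $O(1)$, or respectively $o(1)$, uniformly on $[0,t_0]$. Average over this interval and use $1-x^{-1}\sin x\ge c\min(x^2,1)$. It follows that $\sum_aE\min(\gamma_a^2\eta^2,1)$ is $O(1)$, or respectively $o(1)$. Finally, $P(\tilde z^2\le2)\ge1/2$, and $\eta\ge z^2/2$ when $z^2\ge4$ and $\tilde z^2\le2$. Hence $E\min(\gamma_a^2z^4,1)\le16\gamma_a^2+8E\min(\gamma_a^2\eta^2,1)$.
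\end{proof}

\subsection*{Proof of Theorem 3}

Let $u^*=\I_N^{-1}(Z+T)$. Like $\hat u$, it satisfies \eqref{rate}, so the corresponding parameter $\xi^*$ tends to $\xi_0$ in probability. By \eqref{Kloc} and \eqref{exp}, with probability tending to one,
\[
0\le\ell(\hat\xi)-\ell(\xi^*)=-\tfrac12(\hat u-u^*)'\I_N(\hat u-u^*)+o_p(1)(1+|T|)^2 .
\]
This proves \eqref{rep}. Since $Z=O_p(1)$, it also shows that $\hat u$ and $T$ are tight together.

Suppose they are tight. We have $t'Z=\z'B\z$, where $B$ is the off-diagonal part of the symmetric part of $\sum_kt_kG_k$. By (A.4), $B$ satisfies the conditions of Lemma 2. If $Ez^4<\infty$, then $Z$ and $T$ are uncorrelated, and \eqref{conv} follows from Lemma 2(a). If $Ez^4=\infty$, then Lemma 3 and \eqref{ca} give
\[
\tr A_N\,\{E\min(z^4,\tau^2/C^2)-16\}\le O(1),
\]
so $\tr A_N\to0$. Now \eqref{conv} follows from Lemma 2(b), together with Lemma 2(a) for $\gamma=0$.

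By \eqref{conv}, $\hat u$ has a centered normal limit if and only if $T\tod N(0,\Omega)$ for some $\Omega$. The vectors $c_az_a^2$ form a null array. The normal convergence criterion (Kallenberg, 2002, Chapter 15) says that the sums of such an array converge to $N(0,\Omega)$ exactly when three conditions hold. The sum of the probabilities of exceeding any $\varepsilon$ in norm tends to zero, the sum of the means truncated at norm one tends to zero, and the sum of the truncated covariances tends to $\Omega$. As $\sum_ac_a=0$, these are the conditions \eqref{gk}. \qed

\subsection*{Proof of Theorem 2}

We may pass to subsequences along which $\I_N$ and $A_N$ converge. For a heterogeneous design, \eqref{ca} shows that $|c_a|\ge c/\tau$ for at least $cN$ indices $a$. Lemma 3 then gives
\begin{equation}\label{nec}
h^{-1}E\min(z^4,Nh)=NE\min(z^4/\tau^2,1)\le C(h^{-1}+\varepsilon_N).
\end{equation}

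(i) If $Ez^4<\infty$, then $Z+T$ has the bounded covariance $V_N+(Ez^4-1)A_N=\I_N+(Ez^4-3)A_N$. Apply \eqref{rep} and Lemma 2(a). If $h$ is bounded, the design is heterogeneous and $\hat u$ is tight, then \eqref{nec} bounds $E\min(z^4,N)$. Hence $Ez^4<\infty$.

(ii) Here $V_N-\I_N\to0$ by \eqref{ca}. By Theorem 3, \eqref{gauss} is therefore equivalent to $T\topr0$. Put $\rho_N=h^{-1}E\min(z^4,Nh)$ and $\bar T=\sum_ac_a\min(z_a^2,\tau)$. Then
\[
P(T\ne\bar T)\le NP(z^2>\tau)\le\rho_N,\qquad E\bar T=0,\qquad E|\bar T|^2\le\tr A_N\,E\min(z^4,\tau^2)\le C\rho_N .
\]
So \eqref{main} implies $T\topr0$. For a heterogeneous design, the converse follows from \eqref{nec}.

(iii) Let $O=S_0X(X'S_0'S_0X)^{-1/2}$. Its columns are orthonormal, and its $a$th row has squared norm $(P_0)_{aa}$. By \eqref{w}, the normalized error of $\hat\beta$ is $O'w=O'\z+o_p(1)$, and Lemma 2(a) applies. Next put $g_k=N^{-1/2}\tr G_k$ and $\chi=N^{-1/2}\sum_a(z_a^2-1)$. By \eqref{Q},
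\[
N^{1/2}(\hat\sigma^2/\sigma_0^2-1)=\chi-2g'\hat u+o_p(1).
\]
When $Ez^4<\infty$, Lemma 2(a) covers every linear combination of $O'\z$, $Z+T$ and $\chi$. This gives joint normality. For Gaussian errors, the normalized score and Fisher information are
\[
\begin{pmatrix}O'\z\\ Z+T+g\chi\\ \chi/2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}I_p&0&0\\0&\I_N+2gg'&g\\0&g'&1/2\end{pmatrix}.
\]
The three expansions say that the normalized error equals the inverse of this matrix times the score, up to $o_p(1)$. \qed

\subsection*{Proof of Corollary 1}

The tail condition implies $\log Ee^{\ii s(z^2-1)}=\Psi(s)+o(|s|^{\kappa/2})$ as $s\to0$ (Feller, 1971, Section XVII.5). The function $\Psi$ is continuous and positively homogeneous of degree $\kappa/2$. Since $T/\lambda_N=N^{-2/\kappa}\sum_a\tau c_a(z_a^2-1)$ and the $\tau c_a$ are bounded,
\[
\log E\exp(\ii t'T/\lambda_N)=N^{-1}\sum_a\Psi(\tau t'c_a)+o(1)\to\log Ee^{\ii t'\Lambda}.
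\]
In case (i), necessarily $h\to\infty$, so $V_N\to\I$ and \eqref{conv} gives the result. In case (ii), divide \eqref{rep} by $\lambda_N$ and note that $(N/h)^{1/2}/\lambda_N=N^{1-2/\kappa}$. Heterogeneity means that $\mu$ is not concentrated at zero, so $\Lambda$ is not constant. Only its first $q$ coordinates can be nonzero, and the leading $q\times q$ block of $\I^{-1}$ is nonsingular. \qed

\section*{Appendix C: Proof of Theorem 4}

Put $y=\z-w$, so that $e(\xi)=\sigma_0(I_N-U)y$. By \eqref{w}, $w=O_p(1)$, and $w=P_0w$. For nonrandom $B$ with $\|B\|_2\to0$ we have $P_0(B+B')\z=o_p(1)$, and hence $y'By=\z'B\z+o_p(1)$. Thus Lemma 1(b) and (c) hold with $y$ in place of $\z$.

Let $\Gamma_k(\xi)$ be the diagonal part of $(h_k/N)^{1/2}D_kS(\xi)^{-1}$, and write $\Gamma_{k0}=\Gamma_k(\xi_0)$. It depends only on $\theta$ and vanishes for $k>q$. In a fixed ball around $\xi_0$, its entries and their first two derivatives are $O(1/\tau)$, by (A.2) and (A.3). We have
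\[
\psi_k/\sigma_0^2=y'(G_k-\Gamma_{k0})y-y'U'G_ky-y'(\Gamma_k-\Gamma_{k0})y+2y'\Gamma_kUy-y'U'\Gamma_kUy .
\]
The first term is $Z_k+o_p(1)$. Let $\mathcal R$ stand for any quantity of the form $\{o_p(1)+O_p(|\Delta|)\}|u|$, uniformly on the ball. Then
\begin{align*}
y'U'G_ky&=\sum_ju_j\tr(G_j'G_k)+\mathcal R,& y'(\Gamma_k-\Gamma_{k0})y&=\sum_ju_j\tr(G_kG_j)+\mathcal R,\\
y'\Gamma_kUy&=\sum_ju_j\sum_a(G_k)_{aa}(G_j)_{aa}+\mathcal R,& y'U'\Gamma_kUy&=\mathcal R .
\end{align*}
The first relation is Lemma 1(c). For the second, $\partial\Gamma_k/\partial u_j$ at $\xi_0$ is the diagonal part of $G_kG_j$. Its entries are $O(1/N)$, so Lemma 1(b) applies. The Taylor remainder is $O_p(|\theta-\theta_0|^2N/\tau)=O_p(|\Delta||u|)$. For the third, use $|Uy|=O_p(1)|u|$ to replace $\Gamma_k$ by $\Gamma_{k0}$ at a cost $O_p(|\Delta||u|N^{1/2}/\tau)$, and then apply Lemma 1(c). The fourth is $O_p(|u|^2/\tau)=O_p(|\Delta||u|)$. Adding the terms gives
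\begin{equation}\label{psi}
\psi(\xi)/\sigma_0^2=Z-V_Nu+o_p(1)+\mathcal R .
\end{equation}
On a ball $|u|\le M$, the continuous map $u\mapsto u+V_N^{-1}\psi/\sigma_0^2$ equals $V_N^{-1}Z+o_p(1)$ uniformly. For large $M$, it maps the ball into itself with limiting probability arbitrarily close to one. Brouwer's theorem then gives a zero of $\psi$ in the ball. Since $\hat\xi$ is consistent, so is the nearest zero $\tilde\xi$. Substituting it in \eqref{psi} gives $u(\tilde\xi)=V_N^{-1}Z+o_p(1)$, and Lemma 2(a) completes the proof. \qed

\section*{Appendix D: Proofs of Proposition 1 and Theorem 5}

\subsection*{Proof of Proposition 1}

(a) Suppose $K(\xi_N)/|u(\xi_N)|^2\to0$ along a subsequence. Passing to a further one, we may assume that $\xi_N\to\xi_*=(\theta_*',\alpha_*)'$ and that $h$ is bounded or tends to infinity. By \eqref{Kloc}, $\xi_*\ne\xi_0$.

The function $(h/N)\log|\det S(\xi)|$ is equicontinuous on $\Xi$. This follows by expanding the determinant around each $\theta$, since $W_kS_n(\theta)^{-1}$ has trace and squared Frobenius norm $O(n/h)$. If $h$ is bounded, then $K/N$ is equicontinuous. Hence $K(\xi_N)\ge cN\ge c|u|^2$, a contradiction.

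Let $h\to\infty$. We have $\tr U=O(N/h)$. The arithmetic-geometric mean inequality gives
\[
\log|\det(I_N-U)|\le m(\|U_0\|_F^2/2-\tr U_0)=O(N/h).
\]
If $\alpha_*\ne\alpha_0$, then $\|U\|_F^2\ge u'\I_Nu/2\ge cN$. So $v\ge1+c$ and $K(\xi_N)\ge cN$, again a contradiction.

If $\alpha_*=\alpha_0$, then $\theta_*\neq\theta_0$ and $cN/h\le|u|^2=o(N)$. Hence
\[
K(\xi_N)=\|U\|_F^2/2-\tr U-\log|\det(I_N-U)|+o(|u|^2),
\]
and the same expansion holds at $(\theta_N,\alpha_0)$. The trace and the determinant do not depend on $\alpha$. For $k\le q$, the entries of $H_k'H_d$ are $O(1/h)$, so $(\I_N)_{kd}=\tr(G_k'G_d)=O(h^{-1/2})$. Also $\|G_d\|_F^2=(\I_N)_{dd}\ge c$. It follows that
\[
K(\xi_N)\ge K(\theta_N,\alpha_0)+cu_d^2-o(|u|^2).
\]
At $\alpha=\alpha_0$, $v-1$ is a quadratic polynomial in $\theta$ with coefficients $O(1/h)$. So $(h/N)K(\cdot,\alpha_0)$ is equicontinuous, and $K(\theta_N,\alpha_0)\ge cN/h\ge c\sum_{k\le q}u_k^2$. This is the final contradiction.

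(b) The matrix $S_n(\theta)S_n(\theta_0)^{-1}$ is similar to a product of two positive definite matrices. So $M=v^{-1/2}(I_N-U)$ has positive eigenvalues, and $\|M\|_F^2=N$. From $-\log x\ge1-x$,
\[
K(\xi)=-\log\det M\ge N-\tr M=\tfrac12\|M-I_N\|_F^2\ge c\|S(\xi)-v^{1/2}S_0\|_F^2 ,
\]
where the last step uses $v\le C$ and $\|S_0\|_2\le C$. By disjointness of the supports, the right side is at least
\[
c\Big\{N(1-v^{1/2})^2+\sum_k(N/h_k)(\xi_k-v^{1/2}\xi_{0k})^2\Big\}\ge c|u|^2 .\qquad\qed
\]

\subsection*{Proof of Theorem 5}

Put $B_N=mRL^{D-1}$, so that \eqref{lat} reads $B_N=O(\tau^{\kappa/2})$. The diagonal entries of $WS_n(\theta)^{-1}$ are
\[
f_i(\theta)=\sum_{r\ge2}\theta^{r-1}(W^r)_{ii},\qquad 0\le(W^r)_{ii}\le C/h .
\]

\emph{Sufficiency.} If site $i$ is farther than $rR$ from the complement of the cube, then $(W^r)_{ii}$ equals the $r$-step return probability of the corresponding walk on $\mathbb Z^D$. That probability is also at most $C/h$. At most $CrRL^{D-1}$ sites are closer than this. Summing over $r$, and writing $\bar f$ for the average of the $f_i(\theta_0)$, gives $\sum_i|f_i(\theta_0)-\bar f|\le CRL^{D-1}/h$. Thus
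\[
\sum_a|c_a|\le CB_N/\tau,\qquad \tr A_N\le CB_N/\tau^2\to0 .
\]
Split $z_a^2$ according to whether $z_a^2\le\tau$, and center both parts, which leaves $T$ unchanged. Bounding the first sum in $L^2$ and the second in $L^1$ gives
\[
E|T|\le C(\omega_N^{1/2}+\omega_N),\qquad \omega_N=B_NE\min(z^4/\tau^2,z^2/\tau).
\]
The variable $\tau^{\kappa/2}\min(z^4/\tau^2,z^2/\tau)$ is at most $|z|^\kappa$ and tends to zero pointwise. Hence $\omega_N\to0$, and Theorem 3 gives \eqref{gauss}.

\emph{Necessity.} Let $d_*$ be the degree in $\mathbb Z^D$, and put $k=\lceil R/2\rceil$. Let $\mathcal S_1$ be the set of sites whose first coordinate lies in $(k,2k]$. Let $\mathcal S_2$ be the set of sites with all coordinates in $(2R,L-2R]$. Each set has at least $cRL^{D-1}$ elements.

The entry $(W^2)_{ii}$ is the average of $1/d_j$ over the neighbors $j$ of $i$. On $\mathcal S_2$ it equals $1/d_*$. A site with first coordinate at most $k$ has degree at most $(1-c)d_*$, because it loses all offsets with first coordinate at most $-k$. Each site of $\mathcal S_1$ has at least $cR^D$ neighbors of this kind. To see this, take the offsets in the ball of radius $R$ whose first coordinate lies in the relevant $k$ consecutive integers of $[-R,-1]$ and whose other coordinates point into the cube. Hence $(W^2)_{ii}\ge(1+c)/d_*$ on $\mathcal S_1$.

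Let $\phi_N(\theta)$ be $h$ times the difference between the averages of $f_i(\theta)$ over $\mathcal S_1$ and over $\mathcal S_2$. It is analytic on the complex unit disc, with $|\phi_N(\theta)|\le C/(1-|\theta|)$ and $\phi_N'(0)\ge c$. If \eqref{lat} fails, Montel's theorem gives a subsequence $N_j$ along which $B_{N_j}\ge4^j\tau_j^{\kappa/2}$ and $\phi_{N_j}\to\phi$ locally uniformly. Here $\tau_j$ is the value of $\tau$ at $N_j$. Since $\phi'(0)>0$, the function $\phi$ has only finitely many zeros in the compact range of $\theta$.

Let $\phi(\theta_0)\neq0$. For large $j$, the average of $h|f_i(\theta_0)-\bar f|$ is at least $c$ on $\mathcal S_1$ or on $\mathcal S_2$, while each term is at most $C$. Therefore $|c_a|\ge c/\tau_j$ for at least $cB_{N_j}$ indices $a$.

For each $j\geq1$, put mass $2^{-j-1}\tau_j^{-\kappa/2}$, split equally, on the points $\pm\tau_j^{1/2}$. These atoms have total mass at most $1/2$ and contribute at most $1/2$ to the second moment. Put the remaining mass on one symmetric pair of points chosen so that $Ez^2=1$. Then $E|z|^\kappa<\infty$, but along the subsequence
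\[
\sum_aE\min(|c_a|^2z^4,1)\ge cB_{N_j}P(z^2\ge\tau_j)\ge c\,2^j\to\infty .
\]
By Lemma 3, $T$ is not tight, and by Theorem 3 neither is $\hat u$. \qed

\end{document}
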